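# RETAINED DIRECTIONS UNDER MOMENTUM: HEAVY BALL MISSES WHAT NESTEROV REACHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a quadratic loss, heavy ball and Nesterov momentum move in the same Krylov spaces. We show that on nonlinear losses they need different retained subspaces. The candidate directions at derivative order $k$ are indexed by rooted trees, with exponential growth rate $2.9557\ldots$. Every method that mixes two or more decay rates generates all of them as its step sizes vary. This includes Nesterov, quasi-hyperbolic and aggregated momentum. Heavy ball generates all of them through order six, but only 46 of 48 at order seven. We determine its space at every order and find the growth rate $2.4832\ldots$. For a mixed method, two paired terminal losses certify retention of all directions up to any prescribed order. For heavy ball, vanishing loss observations cannot do so beyond order six. We also give smooth strongly convex losses on which rank nine reproduces every heavy-ball run exactly, while reproducing four Nesterov steps at all small learning rates needs arbitrarily large rank.

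## 1 Introduction

A restricted adaptation is useful when its subspace holds the directions that the full run would take. For a quadratic loss these are the Krylov directions, whichever momentum rule is used. A nonlinear loss supplies many more, because higher derivatives can act on directions generated earlier. Anonymous (2027) collects those of order at most $k$ in a space $E_k$. That work gives loss observations of gradient descent that certify retention of $E_3$ and $E_4$.

The definition of $E_k$ mentions the loss but not the optimizer. We ask whether the optimizer matters. If a subspace reproduces heavy ball for every step-size schedule, must it also reproduce Nesterov momentum? Both methods store one extra vector, and both form linear combinations of past gradients.

The answer is yes through order six and no from order seven on. Heavy ball generates an exponentially small fraction of the possible directions. Mixing in any second decay rate, with any positive weight, restores all of them. The difference comes from one linear operator on rooted trees, whose eigenvalues are integers. We then use this completeness to construct two-profile loss certificates at every order. Finally, an explicit loss turns the separation of Taylor coefficients into an exact separation of trajectories.

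## 2 Related work

The closest work is Anonymous (2027). It supplies the paired executions, the spaces $E_k$ and both observation types used here. Its containment tests concern updates without memory and stop at $k=4$. We study heavy ball (Polyak, 1964), Nesterov momentum (Nesterov, 1983), and their quasi-hyperbolic and aggregated extensions (Ma & Yarats, 2019; Lucas et al., 2019).

Rooted-tree expansions are standard for Runge–Kutta methods (Hairer et al., 2006). Cattaneo & Shigida (2025) use trees to describe the modified loss of heavy ball. With varying coefficients, heavy ball is the low-storage format of Williamson (1980), whose order conditions are studied by Bazavov (2025). Without momentum, the tree coefficients are quasi-symmetric functions, as in Zhao (2005). Our problem is to find the span of these coefficients for a fixed momentum rule.

The heavy-ball analysis draws on mechanics. Lewis & Murray (1997) describe the configurations accessible from rest through symmetric products and their Lie brackets. McLachlan & Murua (2019) find a free commutative nonassociative algebra inside the Lie algebra of classical mechanics. They connect it to trees through a theorem of Bergeron & Loday (2011), which we also use. We show that this algebra determines the exact direction space of discrete heavy ball at any fixed decay rate. For mixed methods we combine the Lie-algebraic approach to discrete control (Jakubczyk & Sontag, 1990) with a spanning-tree spectrum found by Athanasiadis (1996).

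Conservation laws give another comparison between optimizers (Marcotte et al., 2024). Yi & You (2026) show that heavy ball preserves certain skew-symmetric quantities up to scale, while Nesterov momentum does not. Their laws are shared by all losses on a given architecture. Our example uses the zero level of such a law. Our classification instead holds the loss fixed, varies only scalar step sizes, and counts directions at every order.

## 3 Background and the retention problem

Let $F:\mathbb R^d\to\mathbb R$ be $C^\infty$ and put $f=-\nabla F$. The starting point is the origin. A *profile* is a finite positive vector $\alpha=(\alpha_0,\dots,\alpha_{N-1})$. At budget $B$ it gives steps $h_t=B\alpha_t$. We do not normalize profiles, since rescaling one only rescales $B$.

Fix distinct decay rates $\beta_1,\dots,\beta_p\in[0,1)$ and positive weights $\nu_i$ with sum one. Starting from zero buffers, the full program is

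$$m^i_{t+1}=\beta_i m^i_t+(1-\beta_i)h_tf(u_t),\qquad u_{t+1}=u_t+\sum_i\nu_i m^i_{t+1}.\tag{1}$$

Equivalently,

$$u_N=\sum_{t<N}\kappa_{N-t}\,h_tf(u_t),\qquad \kappa_n=1-\sum_i\nu_i\beta_i^n .\tag{2}$$

For $p=1$, the method is gradient descent if $\beta_1=0$ and *heavy ball* if $\beta_1>0$. We call it *mixed* when $p\ge2$. Rates $(0,\beta)$ with weights $(1-\nu,\nu)$ give quasi-hyperbolic momentum. The choice $\nu=\beta$ gives the query points of Nesterov's method with learning rates $(1-\beta)h_t$.

Let $W$ be an orthogonal projector and $P=I-W$. The restricted states $\bar u_t$ follow (1) with $Wf$ in place of $f$. As in Anonymous (2027), the observations are a paired response and a checkpoint energy:

$$\Delta_\alpha(B)=F(\bar u_N)-F(u_N),\qquad \mathcal D_\alpha(B)=F(\bar u_N)-F\big(\bar u_N+\gamma Pf(\bar u_N)\big).$$

Here $0<\gamma<2/L$, where $L$ bounds the Hessian on the correction segments. Taylor's formula places $\mathcal D_\alpha$ between two positive multiples of $\|Pf(\bar u_N)\|^2$.

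A small example already separates heavy ball from mixed methods. Let the parameter be $X\in\mathbb C^{2\times2}$, with the real Frobenius inner product, and start at $X_0=I$. Suppose $h_tf(X_t)=A_tX_t$ with $A_t$ Hermitian. This holds for every loss $\ell(XX^*)$. Consider the following set of position–buffer pairs:

$$\mathcal Z=\text{closure of }\{(X,MX):\ \det X\in\mathbb R,\ M=M^*\}.\tag{3}$$

A buffer update $(X,V)\mapsto(X,\beta V+AX)$ with Hermitian $A$ preserves $\mathcal Z$. So does the position update $(X,V)\mapsto(X+V,V)$. Indeed, $\det(I+M)$ is real, and the new multiplier $M(I+M)^{-1}$ is Hermitian. Singular $I+M$ and limit points follow by continuity. Heavy ball therefore keeps $\det X_t$ real for all step sizes.

For a general method put $\delta_n=\sum_i\nu_i(1-\beta_i)\beta_i^n$, with $0^0=1$. Appendix D shows that $\det X_1$ and $\det X_2$ are real, and that

$$\operatorname{Im}\det X_3=\delta_0(\delta_0\delta_2-\delta_1^2)\operatorname{Im}\operatorname{tr}(A_0A_1A_2).\tag{4}$$

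By Cauchy–Schwarz, the prefactor is positive exactly when the method is mixed.

## 4 Direction spaces and their dimensions

The example exhibits one constraint on heavy ball. To find all such constraints on Taylor coefficients, we index directions by rooted trees.

Write $\bullet$ for the single vertex and $[\tau_1,\dots,\tau_m]$ for a root with the listed branches. Let $|\tau|$ count vertices. Let $\mathcal T_k$ be the real vector space whose basis is the set of rooted trees with $k$ vertices. Define, and extend linearly,

$$\bullet_f=f,\qquad [\tau_1,\dots,\tau_m]_f=D^mf[(\tau_1)_f,\dots,(\tau_m)_f],\qquad \tau(F)=\tau_f(0).$$

The space of Anonymous (2027) is $E_k=\sum_{j\le k}\mathcal T_j(F)$.

For each method there are elements $g_k(\alpha)\in\mathcal T_k$, independent of the loss, with the Taylor expansion

$$f(u_N)\sim\sum_{k\ge1}B^{k-1}g_k(\alpha)(F).$$

The method generates the spaces

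$$\mathcal S_k=\operatorname{span}_\alpha g_k(\alpha)\subseteq\mathcal T_k,\qquad K_k=\sum_{j\le k}\mathcal S_j(F)\subseteq E_k,$$

where $\alpha$ ranges over profiles of all lengths. Appendix A verifies that $K_k$ is exactly what a restriction must retain:

$$K_k\subseteq\operatorname{ran}W\iff u_N-\bar u_N=o(B^k)\ \text{ for every profile}.\tag{5}$$

Two products on trees describe the answer. The grafting product $a\triangleright c$ sums all attachments of the root of $a$ to a vertex of $c$. It satisfies $(a\triangleright c)_f=Dc_f\,a_f$. Its symmetrization is $a*c=a\triangleright c+c\triangleright a$. Let $\mathcal X_n$ be spanned by the $*$-products of $n$ copies of $\bullet$, in all bracketings. Put

$$\mathcal H_k=\operatorname{span}\Big\{a_1\triangleright(a_2\triangleright\cdots(a_r\triangleright\bullet)):\ r\ge0,\ a_i\in\mathcal X_{n_i},\ \textstyle\sum_i n_i=k-1\Big\}.\tag{6}$$

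Commutative bracketings are counted by the Wedderburn–Etherington series

$$w(\zeta)=\zeta+\tfrac12\big(w(\zeta)^2+w(\zeta^2)\big)=\zeta+\zeta^2+\zeta^3+2\zeta^4+3\zeta^5+6\zeta^6+\cdots.$$

**Theorem 1 (Direction spaces of momentum).** *Fix a method (1) and let $k\ge1$.*

*(a) If the method is mixed, then $\mathcal S_k=\mathcal T_k$. Hence $K_k=E_k$ for every loss.*

*(b) For heavy ball with any decay rate in $(0,1)$,*

$$\mathcal S_k=\mathcal H_k,\qquad \dim\mathcal H_k=[\zeta^{k-1}]\frac1{1-w(\zeta)}.\tag{7}$$

*Moreover, $\mathcal H_k=\mathcal T_k$ exactly when $k\le6$, and*

$$(\dim\mathcal H_k)^{1/k}\to2.4832\ldots,\qquad(\dim\mathcal T_k)^{1/k}\to2.9557\ldots.$$

*In both cases $\max_F\dim K_k=\sum_{j\le k}\dim\mathcal S_j$. One polynomial loss attains this maximum for all methods.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\dim\mathcal S_k$, heavy ball | 1 | 1 | 2 | 4 | 9 | 20 | **46** | 106 | 248 | 582 |
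| $\dim\mathcal S_k$, mixed | 1 | 1 | 2 | 4 | 9 | 20 | **48** | 115 | 286 | 719 |

The proof in Appendix B treats both cases through one operator. It detaches a branch of the root and grafts the remainder onto that branch:

$$R[\tau_1,\dots,\tau_m]=\sum_{i=1}^m[\tau_1,\dots,\widehat{\tau_i},\dots,\tau_m]\triangleright\tau_i.\tag{8}$$

The hat marks an omitted entry. Let $\nu$ be the weight of the smallest positive decay rate. Once all smaller trees are available, commutators of updates generate the image of $\nu I+R$. The eigenvalues of $R$ are integers. A mixed method has $0<\nu<1$, so this operator is invertible at every order. Heavy ball has $\nu=1$, and $-1$ is an eigenvalue of $R$ already on $\mathcal T_3$. Its buffer is then confined to the symmetric products, and its position to the directions (6).

## 5 Loss certificates at every order

A complete method can also be used to test a subspace. Theorem 1(a) implies that its tree coefficients can be adjusted independently. We use this freedom to isolate a sum of squares.

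**Theorem 2 (Terminal and checkpoint certificates).** *Fix $k\ge2$.*

*(a) For every mixed method there are two profiles $\alpha,\alpha'$ such that, for all $d$, $F$ and $W$,*

$$\max\{|\Delta_\alpha|,|\Delta_{\alpha'}|\}=o(B^{2k-1})\iff E_k\subseteq\operatorname{ran}W.\tag{9}$$

*Both may have length $(p+1)\sum_{j<2k}\dim\mathcal T_j$. Under containment, every paired response is $O(B^{2k+1})$.*

*(b) Fix a mixed or heavy-ball method. The least number of prescribed profiles $\alpha^i$ for which*

$$\max_i\mathcal D_{\alpha^i}=o(B^{2k-2})\iff K_k\subseteq\operatorname{ran}W$$

*holds for all $d$, $F$ and $W$ is $\dim\mathcal S_k$.*

For $k=3,4$, the orders in (9) are the $B^5$ and $B^7$ of the gradient-descent tests in Anonymous (2027). With mixed momentum, two responses remain sufficient at every order. The required number of checkpoint energies grows exponentially.

The two profiles are chosen so that their responses agree in every relevant term except the squared norms. If $j\le k$ is the first order with an omitted direction, then

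$$\Delta_\alpha-\Delta_{\alpha'}=\varepsilon B^{2j-1}\sum_{|\tau|=j}\|P\tau(F)\|^2+O(B^{2j}),\qquad\varepsilon>0.\tag{10}$$

Appendix C gives the construction and the checkpoint count.

## 6 An exact separation

The preceding results concern small budgets. The determinant example gives a statement about heavy ball at all budgets and horizons.

**Theorem 3 (Unbounded rank gap).** *For every $q\ge1$ there are a smooth strongly convex loss on $\mathbb R^{9+q}$ and a projector $W$ of rank nine with the following properties. The condition number can be arbitrarily close to one.*

*(a) Full and restricted heavy ball coincide for all sequences of step sizes and decay rates. All their paired responses and checkpoint energies are zero.*

*(b) For every mixed method and every four-step profile, the displacements $u_4(B)$, $0<B<B_0$, span at least $q$ dimensions for each $B_0>0$. Moreover, $E_7\not\subseteq\operatorname{ran}W$.*

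*Proof.* Use coordinates $x=(s,X,y)\in\mathbb R\times\mathbb C^{2\times2}\times\mathbb R^q$, and measure displacements from $(0,I,0)$. Let $W$ retain $(s,X)$. With the Pauli matrices $\Sigma_j$, set

$$H(s)=\Sigma_1+s\Sigma_2+\tfrac12s^2\Sigma_3,$$

$$G=-s-\tfrac12\operatorname{tr}(X^*H(s)X)+\operatorname{Im}(\det X)\sum_{j=0}^{q-1}y^{(j)}s^j,\qquad F=\chi(\|x\|^2)\,G+\tfrac\mu2\|x\|^2 .$$

Here $\chi$ is smooth, compactly supported and equal to one on $[0,3]$. The first term of $F$ has bounded Hessian. Large $\mu$ therefore gives the convexity claims.

Wherever $y=0$ and $\det X$ is real,

$$\nabla_yF=0,\qquad-\nabla_XF=\big(\chi H(s)-(2\chi'G+\mu)I\big)X .$$

The multiplier is Hermitian. By invariance of (3), heavy ball keeps $y=0$ and $\det X$ real. Its omitted gradient is always zero, which proves (a).

For a mixed method and small $B$, the first four steps stay where $\chi=1$. Since the determinants are real through step two, $y_0=\dots=y_3=0$. Thus (4) applies with $A_t=h_t(H(s_t)-\mu I)$. The identity $\operatorname{tr}(\Sigma_j\Sigma_k\Sigma_l)=2\mathrm i\,\epsilon_{jkl}$ gives

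$$\operatorname{Im}\operatorname{tr}(A_0A_1A_2)=h_0h_1h_2(s_1-s_0)(s_2-s_0)(s_2-s_1).$$

Initially $-\partial_sF=1$. Each difference on the right is therefore a positive multiple of $B$, up to $O(B^2)$, and so is $s_3$. Hence $\operatorname{Im}\det X_3$ has exact order $B^6$. This is the $y^{(0)}$ component of the gradient at step three, so $E_7$ is not retained. Finally,

$$y_4=-\kappa_1h_3\operatorname{Im}(\det X_3)\,(1,s_3,\dots,s_3^{q-1}).$$

These coordinates have exact orders $B^7,\dots,B^{q+6}$. They are linearly independent functions on $(0,B_0)$, which proves (b). □

Part (a) allows zero decay rates and step sizes chosen from the observed gradients. It therefore also covers ordinary and normalized descent. Together with Theorem 2, it classifies the methods (1): for $k\ge7$, vanishing loss observations can certify $E_k$ if and only if the method is mixed.

## 7 Conclusion and future directions

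The directions that a restriction must retain depend on the momentum rule. One decay rate gives an exponentially thin part of the rooted-tree space, while any mixture gives all of it. A subspace validated with heavy ball can thus fail for Nesterov momentum, even on a well-conditioned convex loss.

The profiles in Theorem 2 come from an existence argument, and we have not bounded their conditioning. Such a bound is needed before the tests can support a tolerance decision at a fixed budget. We also leave open whether one terminal profile can replace two.

## REFERENCES

Anonymous. Finite-step adaptation decisions: Loss responses and retained directions. Under review at ICLR, 2027.

C. A. Athanasiadis. Spectra of some interesting combinatorial matrices related to oriented spanning trees on a directed graph. *J. Algebraic Combin.*, 5:5–11, 1996.

A. Bazavov. 2N-storage Runge-Kutta methods: Order conditions, general properties and some analytic solutions. arXiv:2506.07359, 2025.

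N. Bergeron and J.-L. Loday. The symmetric operation in a free pre-Lie algebra is magmatic. *Proc. Amer. Math. Soc.*, 139, 2011. arXiv:1004.1204.

M. D. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: Fine-grained analysis. arXiv:2509.08483, 2025.

V. Dotsenko. Freeness theorems for operads via Gröbner bases. arXiv:0907.4958, 2009.

E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.*, 28:1–33, 1990.

A. D. Lewis and R. M. Murray. Configuration controllability of simple mechanical control systems. *SIAM J. Control Optim.*, 35:766–790, 1997.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. In *ICLR*, 2019.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. In *ICLR*, 2019.

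S. Marcotte, R. Gribonval, and G. Peyré. Keep the momentum: Conservation laws beyond Euclidean gradient flows. arXiv:2405.12888, 2024.

R. I. McLachlan and A. Murua. The Lie algebra of classical mechanics. arXiv:1905.07554, 2019.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

R. Otter. The number of trees. *Ann. of Math.*, 49:583–599, 1948.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

J. H. Williamson. Low-storage Runge-Kutta schemes. *J. Comput. Phys.*, 35:48–56, 1980.

J. Yi and L. You. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272, 2026.

W. Zhao. A noncommutative symmetric system over the Grossman-Larson Hopf algebra of labeled rooted trees. arXiv:math/0509136, 2005.

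## APPENDIX

Appendix A sets up the tree expansions. Appendices B and C prove Theorems 1 and 2. Appendix D proves the determinant identity.

## A Tree expansions

### A.1 Weights and retention

Equation (2) is an explicit Runge–Kutta recursion with step $B$. Let $\sigma(\tau)$ count the automorphisms of $\tau$. The standard expansion (Hairer et al., 2006, Section III.1) is

$$u_N\sim\sum_\tau B^{|\tau|}\frac{\omega_\tau(\alpha)}{\sigma(\tau)}\tau(F),\qquad g_k(\alpha)=\sum_{|\tau|=k}\frac{\pi_\tau(\alpha)}{\sigma(\tau)}\tau,\tag{11}$$

where $\pi_\bullet=1$ and

$$\pi_{[\tau_1,\dots,\tau_m]}=\prod_i\omega_{\tau_i},\qquad\omega_\tau(\alpha)=\sum_{t<N}\kappa_{N-t}\alpha_t\,\pi_\tau(\alpha_0,\dots,\alpha_{t-1}).$$

These are polynomials in $\alpha$. Allowing arbitrary real entries therefore does not enlarge $\mathcal S_k$.

Give $\omega_\tau$ weight $|\tau|$, its degree in $\alpha$. The products $\pi_\tau$ with $|\tau|=k$ are exactly the monomials of weight $k-1$. Thus linear functionals on $\mathcal T_k$ correspond to polynomials of weight $k-1$ in the symbols $\omega_\tau$. A functional annihilates $\mathcal S_k$ exactly when its polynomial vanishes on all profiles.

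To prove (5), subtract the two programs:

$$u_N-\bar u_N=\sum_{t<N}\kappa_{N-t}h_t\big\{Pf(u_t)+W(f(u_t)-f(\bar u_t))\big\}.$$

If $K_k$ is retained, then $Pf(u_t)=O(B^k)$. Induction on $N$ gives $u_N-\bar u_N=O(B^{k+1})$. Conversely, suppose $u_N-\bar u_N=o(B^k)$ for all profiles. Then $Pu_N=o(B^k)$. The system (2) is triangular with $\kappa_1>0$, so $Pf(u_t)=o(B^{k-1})$ for all profiles and all $t$. Hence $K_k$ is retained.

With $K_0=\{0\}$, the same estimate shows that

$$K_{j-1}\subseteq\operatorname{ran}W\implies Pf(\bar u_N)=B^{j-1}Pg_j(\alpha)(F)+O(B^j).\tag{12}$$

### A.2 A loss with independent directions

We use a gradient version of the usual independence construction for elementary differentials.

**Lemma 1.** *For each $k$ there is a polynomial loss $F_k$ whose vectors $\tau(F_k)$, $|\tau|\le k$, are linearly independent.*

*Proof.* Use one coordinate $x_\tau$, with unit vector $v_\tau$, for each tree of size at most $k$. Set

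$$F_k=-\sum_{\substack{\tau=[\tau_1,\dots,\tau_m]\\|\tau|\le k}}x_\tau x_{\tau_1}\cdots x_{\tau_m}.$$

For $\sum_i|\theta_i|<k$, consider $D^mf(0)[v_{\theta_1},\dots,v_{\theta_m}]$. It is a positive multiple of $v_{[\theta_1,\dots,\theta_m]}$, plus terms indexed by branches of the $\theta_i$. By induction, $\tau(F_k)$ is a positive multiple of $v_\tau$ plus terms indexed by smaller trees. □

This proves the last assertion of Theorem 1. It also lets us check an inclusion between subspaces of $\mathcal T_k$ after evaluating on polynomial losses.

## B The direction spaces

Throughout this appendix $F$ is a polynomial. In differential expressions we write $a$ for the vector field $a_f$. Vector fields act on functions as derivations.

### B.1 Operators generated by the steps

List the positive decay rates as $\beta_1<\dots<\beta_l$, and put $\nu=\nu_1$. A zero rate contributes no term $\nu_i\beta_i^n$ to (2). Define

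$$z_t=\sum_{s<t}h_sf(u_s),\qquad e_{i,t}=-\nu_i\sum_{s<t}\beta_i^{-s}h_sf(u_s).$$

Then $u_t=z_t+\sum_i\beta_i^te_{i,t}$. The state $\xi=(z,e_1,\dots,e_l)$ starts at zero and obeys $\xi_{t+1}=\xi_t+h_tY_t(\xi_t)$, where

$$Y_t=f\Big(z+\sum_i\beta_i^te_i\Big)\cdot\Big(\partial_z-\sum_i\nu_i\beta_i^{-t}\partial_{e_i}\Big)=\sum_{\lambda>0}\lambda^tY^\lambda .$$

The last sum is finite and comes from Taylor expansion in the $e_i$. Let $\mathcal A_k$ be the span of all products of $k$ operators $Y^\lambda$.

**Lemma 2.** *For $L\in\mathcal A_k$, the vector $(Lz)(0)$ lies in $\mathcal S_k(F)$.*

*Proof.* For every real profile, $[B^k]z_N$ lies in $\mathcal S_k(F)$. So does each of its coefficients as a polynomial in $\alpha$. For any polynomial $\varphi$,

$$\varphi(\xi_{t+1})=(\varphi+h_tY_t\varphi)(\xi_t)\pmod{h_t^2}.$$

For $0<t_1<\dots<t_k<N$, the coefficient of $\alpha_{t_1}\cdots\alpha_{t_k}$ is therefore

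$$(Y_{t_1}\cdots Y_{t_k}z)(0)=\sum_{\lambda_1,\dots,\lambda_k}\ \prod_{i=1}^k(\lambda_i\cdots\lambda_k)^{t_i-t_{i-1}}\,(Y^{\lambda_1}\cdots Y^{\lambda_k}z)(0),$$

with $t_0=0$. The gaps $t_i-t_{i-1}$ are arbitrary positive integers. Distinct tuples $(\lambda_i)$ give distinct exponential functions of the gaps, and these are linearly independent. Each vector in the sum thus vanishes modulo $\mathcal S_k(F)$. □

Write $e=e_1$, and let $Z_m=Y^{\beta_1^m}$ for $m\ge-1$. A Taylor term of degrees $(n_1,\dots,n_l)$ carries the base $\prod_i\beta_i^{n_i}$, divided by $\beta_j$ in the $e_j$ component. This product is at most $\beta_1^{n_1}$, with equality only if $n_2=\dots=n_l=0$. Since $\beta_j>\beta_1$ for $j>1$, the components of $Z_m$ have the following form.

- The $z$ component is $D^mf(z)[e^m]/m!$ plus terms of lower degree in $e$. It is zero for $m=-1$.
- The $e$ component is $-\nu D^{m+1}f(z)[e^{m+1}]/(m+1)!$ plus terms of lower degree in $e$.
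- Every other component has degree at most $m$ in $e$.

Put $a^\uparrow=a(z)\cdot\partial_e$. In particular, $Z_{-1}=-\nu f^\uparrow$.

Bracketing a field with $a^\uparrow$ differentiates each of its components in $e$ along $a$. It also subtracts $Da$ times the $z$ component from the $e$ component. After $m$ brackets with $Z_{m-1}$, only the $e$ component survives. For $\tau=[\tau_1,\dots,\tau_m]$ with $m\ge1$, we obtain

$$\begin{aligned}
\operatorname{ad}_{\tau_1^\uparrow}\cdots\operatorname{ad}_{\tau_m^\uparrow}Z_{m-1}
&=-\Big(\nu D^mf[\tau_1,\dots,\tau_m]+\sum_iD\tau_i\,D^{m-1}f[\tau_1,\dots,\widehat{\tau_i},\dots,\tau_m]\Big)^\uparrow\\
&=-\big((\nu I+R)\tau\big)^\uparrow .
\end{aligned}\tag{13}$$

### B.2 Completeness of mixed methods

**Lemma 3.** *Every eigenvalue of $R$ on $\mathcal T_k$ is an integer.*

*Proof.* We reduce to the operator of Athanasiadis (1996) and recall his counting argument. Define $\widetilde R$ by (8) on rooted trees labelled by $\{1,\dots,k\}$. Forgetting labels is a surjection that intertwines $\widetilde R$ and $R$. It suffices to treat $\widetilde R$.

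Orient edges toward the root. The transpose of $\widetilde R$ sums the following moves. Choose a nonroot vertex $v$, add an arc from the root to $v$, and delete the arc leaving $v$. The new root is $v$.

In a closed sequence of $n\ge1$ moves, the roots follow a closed walk in the complete graph. Fix such a walk, with vertex set $S$. After the moves, each nonroot vertex of $S$ points along its last exit. These arcs form a tree on $S$. Vertices outside $S$ keep their arcs. The initial trees that return to themselves thus correspond to spanning forests with root set $S$. Their number depends only on $S$.

Let $J_S$ be the all-ones matrix on $S$. Closed walks inside $S$ are counted by $\operatorname{tr}(J_S-I)^n$. Inclusion–exclusion gives constants $c_S$, independent of $n$, with

$$\operatorname{tr}\widetilde R^{\,n}=\sum_Sc_S\operatorname{tr}(J_S-I)^n\qquad(n\ge1).$$

The eigenvalues of $J_S-I$ lie in $\{|S|-1,-1\}$. Distinct nonzero exponential sequences are linearly independent. Every nonzero eigenvalue of $\widetilde R$ is therefore one of these integers. □

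*Proof of Theorem 1(a).* A mixed method has $0<\nu<1$, so $\nu I+R$ is invertible. We claim that $\tau^\uparrow\in\mathcal A_{|\tau|}$ for every tree. The field $Z_{-1}$ gives the case $\tau=\bullet$. If the claim holds below size $k$, then (13) puts $((\nu I+R)\tau)^\uparrow$ in $\mathcal A_k$ for every tree of size $k$. Inverting $\nu I+R$ completes the induction.

Now let $\tau=[\tau_1,\dots,\tau_m]$ have size $k$. The operator $L=\tau_1^\uparrow\cdots\tau_m^\uparrow Z_m$ belongs to $\mathcal A_k$ and satisfies $Lz=\tau_f(z)$. Lemmas 2 and 1 give $\tau\in\mathcal S_k$. □

### B.3 Heavy ball generates $\mathcal H_k$

For heavy ball, $l=1$ and $\nu=1$. The lower-degree terms in $Z_m$ are absent:

$$Z_m=\frac{D^mf[e^m]}{m!}\cdot\partial_z-\frac{D^{m+1}f[e^{m+1}]}{(m+1)!}\cdot\partial_e .$$

Let $T=e\cdot\partial_z$. Direct differentiation gives $[T,Z_m]=(m+2)Z_{m+1}$ for $m\ge-1$. Bracketing with $T$ therefore preserves every $\mathcal A_n$. If $a^\uparrow\in\mathcal A_n$, then $\mathcal A_n$ also contains

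$$\widetilde a=[a^\uparrow,T]=a\cdot\partial_z-(Da\,e)\cdot\partial_e .$$

Furthermore,

$$[\widetilde a,c^\uparrow]=(Dc\,a+Da\,c)^\uparrow=(a*c)^\uparrow .$$

Starting from $f^\uparrow$, induction gives $a^\uparrow,\widetilde a\in\mathcal A_n$ for all $a\in\mathcal X_n$. On functions of $z$ alone, $\widetilde a$ is differentiation along $a$. Hence

$$\widetilde a_1\cdots\widetilde a_rZ_0\,z=\big(a_1\triangleright\cdots(a_r\triangleright\bullet)\big)_f(z).$$

Lemmas 2 and 1 give $\mathcal H_k\subseteq\mathcal S_k$.

### B.4 Heavy ball generates nothing else

Work with formal series in $B$. Call a field *admissible* if it has the form $\sum_{n\ge1}B^n(a_n)_f$ with $a_n\in\mathcal X_n$. Write $\partial_a$ for differentiation along $a$. Call a map $U=\mathrm{id}+O(B)$ *admissible* if, for each $n$, the $B^n$ coefficient of $\varphi\mapsto\varphi\circ U$ is a linear combination of operators

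$$\partial_{a_1}\cdots\partial_{a_r},\qquad a_i\in\mathcal X_{n_i},\quad\textstyle\sum_in_i=n .$$

Admissible maps are closed under composition.

Given an admissible field $a$, set $\Phi_s=\mathrm{id}+sa$ and $a^s=a\circ\Phi_s^{-1}$. Differentiating $a^s\circ\Phi_s=a$ gives the first identity below. The chain rule gives the second:

$$\frac{d}{ds}a^s=-Da^s\,a^s=-\tfrac12\,a^s*a^s,\qquad\frac d{ds}(\varphi\circ\Phi_s)=(\partial_{a^s}\varphi)\circ\Phi_s .$$

Integrate these equations one power of $B$ at a time. The first shows that $a^s$ is admissible, with coefficients polynomial in $s$. The second then shows that $\Phi_s$ is admissible.

Run heavy ball from a variable point $x$ with zero buffer. Denote its position and buffer by $U_t(x)$ and $M_t(x)$. We claim that $U_t$ is admissible and that $M_t=b_t\circ U_t$ for an admissible field $b_t$. This holds at $t=0$. For the next step take $a=\beta b_t+(1-\beta)B\alpha_tf$. Then

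$$U_{t+1}=\Phi_1\circ U_t,\qquad M_{t+1}=a\circ U_t=a^1\circ U_{t+1},$$

which proves the claim. Taking $\varphi=f$ and $x=0$ gives $[B^{k-1}]f(u_N)\in\mathcal H_k(F)$. Lemma 1 yields $\mathcal S_k\subseteq\mathcal H_k$. This argument also allows $\beta$ to change between steps.

### B.5 The dimension of $\mathcal H_k$

We use the following form of Bergeron & Loday (2011, Theorem 3.1); see also Dotsenko (2009, Theorem 3).

> *In the real span of rooted trees with vertices coloured $\bullet$ or $\circ$, distinct commutative nonassociative monomials in $\bullet,\circ$, evaluated with the product $*$, are linearly independent.*

Let $\rho$ send a tree to the sum of its rerootings, one for each vertex. For any two trees,

$$\rho(\rho\tau\triangleright\theta)=\rho\tau*\rho\theta .$$

Both sides sum over all ways to join the trees by one edge and choose a root. The image of $\rho$ is therefore closed under $*$ and contains every $\mathcal X_n$. It follows that $\rho(a\triangleright\theta)=a*\rho\theta$ for $a\in\mathcal X_n$.

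Take a linear relation among the generators in (6), with each $a_i$ a monomial. The innermost $\bullet$ is the root of every resulting tree. Recolour that root $\circ$ and apply $\rho$. We obtain the same relation among

$$a_1*(a_2*\cdots(a_r*\circ)).$$

Different sequences $(a_1,\dots,a_r)$ give different monomials, so the relation is trivial. These sequences have generating function $1/(1-w)$. This proves (7).

Expanding the series gives the table, and hence $\mathcal H_k=\mathcal T_k$ for $k\le6$. At $k=7$ we have $46<48$. The weights of heavy ball thus satisfy a nonzero polynomial identity of weight six. Multiplying it by $\omega_\bullet^{k-7}$ shows that $\mathcal H_k\ne\mathcal T_k$ for all $k\ge7$.

The displayed monomials are exactly those with $k$ factors, one of them $\circ$. Therefore

$$[\zeta^k]w\le\dim\mathcal H_k\le k\,[\zeta^k]w .$$

The limits in Theorem 1 now follow from the classical growth rates of binary and rooted trees (Otter, 1948). □

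## C Loss certificates

### C.1 Independent adjustment of the weights

Fix a mixed method. Let $n$ be the number of rooted trees with fewer than $2k$ vertices, and put $N_*=(p+1)n$.

**Lemma 4.** *The image of the positive profiles of length $N_*$ under $\alpha\mapsto(\omega_\tau(\alpha))_{|\tau|<2k}$ has nonempty interior in $\mathbb R^n$.*

*Proof.* Record the tree coefficients of $u,m^1,\dots,m^p$ through size $2k-1$. They form a point of $\mathbb R^{N_*}$. One update acts by a fixed polynomial map $\Psi(\cdot,\alpha_t)$, with $\Psi(0,0)=0$.

Let $V_N$ be the Zariski closure of the points reached by $N$ real steps. It is irreducible. Prepending a zero step gives $V_N\subseteq V_{N+1}$. Also, $V_{N+1}$ is the closure of $\Psi(V_N\times\mathbb R)$, so the chain is constant after its first equality. Each strict inclusion raises the dimension. The chain has therefore stabilized by $N_*$.

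A polynomial relation among the chosen weights at length $N_*$ consequently holds at every length. Rescaling $\alpha$ shows that each of its weighted homogeneous parts is also a relation. By Appendix A.1 and Theorem 1(a), every such part is zero. The weights are thus algebraically independent polynomials in $\alpha$.

By the Jacobian criterion, their differential has rank $n$ on a dense open set. That set contains a positive profile, near which the map is open. □

### C.2 Two terminal profiles

For $\tau=[\tau_1,\dots,\tau_m]$ with $m\ge1$, consider the scalar

$$-D^mF(0)[\tau_1(F),\dots,\tau_m(F)].$$

It contracts one derivative tensor of $-F$ per vertex along the edges of the tree. It thus depends only on the underlying unrooted tree $S$. Denote it by $\langle S\rangle_F$.

The restricted program is the full program for $F\circ W$. Substituting (11) into the Taylor series of each loss gives

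$$\Delta_\alpha\sim\sum_{|S|\ge2}B^{|S|-1}C_S(\alpha)\big(\langle S\rangle_F-\langle S\rangle_{F\circ W}\big),\qquad C_S=\sum_{\tau\text{ with underlying tree }S}\frac{\pi_\tau}{\sigma(\tau)}.\tag{14}$$

Regard $(C_S)_{2\le|S|\le2k}$ as a function of $(\omega_\tau)_{|\tau|<2k}$. Root each $S$ at a leaf, obtaining $[\theta_S]$. The variable $\omega_{\theta_S}$ occurs linearly in $C_S$, with a nonzero constant coefficient. It occurs in no other $C_{S'}$ with $|S'|\le|S|$. The corresponding Jacobian minor is triangular and invertible, so this map is open.

By Lemma 4, the vectors $(C_S(\alpha))$ fill an open set. We can therefore choose positive $\alpha,\alpha'$ and $\varepsilon>0$ such that, for $2\le|S|\le2k$,

$$C_S(\alpha)-C_S(\alpha')=\begin{cases}\varepsilon,&S\text{ is two copies of some }\tau\text{ with their roots joined},\\0,&\text{otherwise}.\end{cases}$$

Such a doubled tree determines $\tau$ and has $\langle S\rangle_F=\|\tau(F)\|^2$. Hence

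$$\Delta_\alpha-\Delta_{\alpha'}=\varepsilon\sum_{|\tau|\le k}B^{2|\tau|-1}\big(\|\tau(F)\|^2-\|\tau(F\circ W)\|^2\big)+O(B^{2k}).$$

If $E_{j-1}$ is retained, induction on trees gives $\tau(F\circ W)=W\tau(F)$ for $|\tau|\le j$. This proves (10). An omission at any order $j\le k$ therefore prevents both responses from being $o(B^{2k-1})$.

Conversely, suppose $E_k$ is retained. Root any $S$ with $|S|\le2k+1$ at a centroid. Each branch has at most $k$ vertices, so its vector is retained and is the same for both losses. Thus $\langle S\rangle_F=\langle S\rangle_{F\circ W}$. By (14), every response is $O(B^{2k+1})$. This proves Theorem 2(a). □

### C.3 The checkpoint count

Choose $\dim\mathcal S_k$ profiles whose elements $g_k(\alpha^i)$ span $\mathcal S_k$. They also span $\mathcal S_j$ for $j<k$. To see this, let a polynomial $Q$ of weight $j-1$ vanish on them. Then $\omega_\bullet^{k-j}Q$ has weight $k-1$ and vanishes on them, so it vanishes on every profile. Since $\omega_\bullet>0$, so does $Q$.

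If these energies are $o(B^{2k-2})$, then $Pf(\bar u_N)=o(B^{k-1})$ for each chosen profile. Applying (12) for $j=1,\dots,k$ shows that $K_k$ is retained. The converse is (12) with $j=k+1$.

With fewer profiles, the $g_k(\alpha^i)$ span a proper subspace of $\mathcal S_k$. Take the loss of Lemma 1. Retain $E_{k-1}$ and the vectors $g_k(\alpha^i)(F_k)$. By (12), all the prescribed energies are $O(B^{2k})$, although $K_k$ is not retained. This proves Theorem 2(b). □

## D The three-step determinant

The increments of (1) are

$$X_{t+1}-X_t=\sum_{j\le t}\delta_{t-j}A_jX_j .$$

Compare them with the heavy-ball recursion

$$V_{t+1}=(\delta_1/\delta_0)V_t+\delta_0A_tX'_t,\qquad X'_{t+1}=X'_t+V_{t+1},\qquad(X'_0,V_0)=(I,0).$$

It preserves (3), so every $\det X'_t$ is real. The two increment rules agree at lags zero and one. Therefore

$$X_1=X_1',\qquad X_2=X_2',\qquad X_3=X_3'+\eta A_0,\qquad\eta=\delta_2-\delta_1^2/\delta_0 .$$

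The adjugate $\operatorname{adj}A_0=(\operatorname{tr}A_0)I-A_0$ is Hermitian, and $\det A_0$ is real. Expanding the $2\times2$ determinant gives

$$\operatorname{Im}\det X_3=\eta\operatorname{Im}\operatorname{tr}(X_3'\operatorname{adj}A_0).$$

The matrix $X'_3$ is a real combination of the ordered subproducts of $A_2A_1A_0$, including $I$. A product of at most two Hermitian matrices has real trace. Also, $A_0\operatorname{adj}A_0=(\det A_0)I$. Only the term $A_2A_1$ can therefore contribute, and its coefficient is $\delta_0^2$. Finally,

$$\operatorname{Im}\operatorname{tr}(A_2A_1\operatorname{adj}A_0)=-\operatorname{Im}\operatorname{tr}(A_2A_1A_0)=\operatorname{Im}\operatorname{tr}(A_0A_1A_2).$$

Multiplying by $\eta\delta_0^2$ gives (4). □
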